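\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Optimality and Collapse of Joint Marginal Likelihood Estimation of Mean and Auto-Covariances for Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A smooth mean and the spectral density of stationary Gaussian noise are often estimated together by maximising the marginal (restricted) likelihood of a smoothing spline. We give general conditions under which this succeeds and under which it fails. For autoregressive models of growing order, and for ARMA models with at least two spare orders, the conditions meet at a sharp boundary: the mean is estimated at the minimax rate if the whitening filters of the noise model are shorter than the optimal smoothing window, and at a slower rate if they can be longer. Autoregressive errors with the order chosen by BIC give an automatic nonparametric procedure. For means of smoothness at least $1/2$ it estimates each function at a rate unaffected by the other, and it yields confidence sets for polished-tail means. Beyond the boundary the failure can be total. A cubic spline with ARMA errors, whose orders may exceed the true ones by three, flattens to a straight line for every mean with a square integrable second derivative, whether the orders are fixed or chosen by AIC or BIC.
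\end{abstract}

\section{Introduction}

Let a time series be observed at the points $t_i=(i-1)/(n-1)$ according to
\begin{equation}\label{eq:model}
Y_i=f(t_i)+\epsilon_i,\qquad
\mathrm{cov}(\epsilon_i,\epsilon_j)=\frac1{2\pi}\int_{-\pi}^{\pi}\rho_0(x)\cos\{(i-j)x\}\,dx,
\end{equation}
for $i,j=1,\dots,n$, where the noise is centred and Gaussian. Neither the smooth mean $f$ nor the spectral density $\rho_0$ is known, and both are to be recovered from a single path. The difficulty is that a slow oscillation in the data can be ascribed to either of them.

Each half of the problem is well understood when the other function is given. For a known mean, optimal rates for the spectral density and the covariance matrix are found in \cite{Bentkus,CRZ,KK24}. For independent errors, empirical Bayes smoothers adapt to the smoothness of $f$, and their inflated credible balls are confidence sets under a polished tail condition \cite{SVZ,SK17}. With both functions unknown, the usual smoothing parameter selectors break down; see the review \cite{OWY}.

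One group of remedies proceeds in two steps. The error parameters are estimated from differences of the data \cite{HVK}, or from the residuals of a trend fit with a prescribed amount of smoothing \cite{SY}. Such methods have an asymptotic theory, helped by the fact that the first step does not depend on the second.

A second group estimates everything at once from the likelihood of a smoothing spline model. This was proposed for parametric correlation models in \cite{KAW,Wang}, and the same principle underlies the R function {\tt gamm} \cite{Wood}. Krivobokova, Serra, Rosales and Klockmann \cite{KSRK} made the approach nonparametric in both functions and equipped it with credible sets. They left the convergence rates open, because each estimator enters the definition of the other, and they expected rates and coverage to be as for independent errors. The theory known to us treats a given working correlation \cite{KK07} or a finite-dimensional mean \cite{KMMT}.

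In this paper we analyse the joint maximiser of the exact penalised marginal likelihood. Whether the expectation of \cite{KSRK} is correct depends on the set of spectral densities that is searched, even when the true noise is white. If no member of this set can depart from the truth over a narrow band of frequencies only, the likelihood decouples. We then obtain separate rates for the mean and the covariance, and coverage of the credible sets. If the set contains narrow peaks, the likelihood moves the trend into the noise. For autoregressive and ARMA models we locate the transition. In particular, the classical spline estimator with ARMA errors and data-driven orders can be inconsistent at \emph{every} smooth non-polynomial mean, although the model contains the truth.

Some ingredients of the negative result are classical. The spline prior is an integrated Wiener process \cite{Wahba}, a sinusoid in white noise is a limit of ARMA$(2,2)$ processes \cite{QF}, and redundant ARMA roots tend to drift to the unit circle \cite{Hannan}. Practitioners have also reported that trend and autocorrelation compete in fitted models \cite{Simpson}. We know of no earlier theorem that decides this competition.

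Section~\ref{sec:est} defines the estimators, Section~\ref{sec:res} states the results and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Construction of the Estimators}\label{sec:est}

We identify a function on $[0,1]$ with the vector of its values at the $t_i$. Write $\|\cdot\|$ for the Euclidean and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\av g=(2\pi)^{-1}\int_{-\pi}^\pi g$. For an even periodic $g$, let $T(g)$ be the $n\times n$ Toeplitz matrix of its Fourier coefficients. Then \eqref{eq:model} reads
\[
Y=f+\epsilon,\qquad \epsilon\sim N(0,\Sigma_0),\qquad \Sigma_0=T(\rho_0).
\]
Throughout, $\delta\le\rho_0\le1/\delta$ for some $\delta\in(0,1)$ that need not be known.

Fix a finite set $Q$ of positive integers with largest element $\bar q$. For $\theta=(m,q)\in\Theta=[1,n]\times Q$ and a working spectral density $\rho$, put $\Sigma=\Sigma_\rho=T(\rho)$ and $\Omega=\Sigma^{-1}$. The smoothing spline $\hat f_{\theta,\rho}$ minimises
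\[
\frac1n(Y-g)^T\Omega(Y-g)+\lambda\int_0^1\{g^{(q)}(t)\}^2dt,\qquad\lambda=m^{-2q},
\]
over $g$ in the Sobolev space $\cW_q$. The parameter $m$ has the order of the effective degrees of freedom. Let $K_q$ be the matrix of the quadratic form $\int(g^{(q)})^2$ on natural splines, and set
\[
\Lambda=\lambda nK_q,\qquad V=(\Omega+\Lambda)^{-1},\qquad W=\Omega-\Omega V\Omega .
\]
Then $\hat f_{\theta,\rho}=V\Omega Y$.

\subsection{Marginal Likelihood}

Under the partially improper Gaussian prior with precision $\Lambda$, the posterior of $f$ is $N(\hat f_{\theta,\rho},V)$. Up to a constant, minus twice the marginal log-likelihood is
\[
\ell(\theta,\rho)=Y^TWY-\log|W|_+,
\]
with $|W|_+$ the product of the positive eigenvalues. This is the restricted likelihood of \cite{Wang}. It is also the criterion of \cite{KSRK}, except that the noise variance is here part of $\rho$ instead of being integrated out. Given a set $\cR_n$ of positive continuous spectral densities and a penalty, we study
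\begin{equation}\label{eq:est}
(\hat\theta,\hat\rho)\in\mathop{\mathrm{argmin}}_{\theta\in\Theta,\ \rho\in\cR_n}\{\ell(\theta,\rho)+\pen(\rho)\},
\qquad \hat f=\hat f_{\hat\theta,\hat\rho},\quad\hat\Sigma=T(\hat\rho).
\end{equation}
The results hold for any measurable minimiser. One exists in the following two models by compactness.

\subsection{Models for the Noise}

Both models involve a sequence $\tau_n\to\infty$, which bounds the effective length of their whitening filters.

\medskip\noindent
{\bf (AR)} The truth $\rho_0$ lies in a ball of the periodic H\"older space of unknown order $\alpha\ge1$. The set $\cR_n$ consists of all $\rho$ with $n^{-5}\le\rho\le n^5$ such that $1/\rho$ is a cosine polynomial of degree $p\le\tau_n$. The penalty is BIC, $\pen(\rho)=(p+1)\log n$. We require $\tau_n\ge(n/\log n)^{1/3}$ and $\tau_n=o\{(n/\log n)^{1/2}\}$, for instance $\tau_n=n^{1/3}$.

\medskip\noindent
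{\bf (ARMA)} For fixed $P,P'$, the set $\cR_n$ consists of all $\rho(x)=\sigma^2|\vartheta(e^{\mathrm ix})/\varphi(e^{\mathrm ix})|^2$ with $1/n\le\sigma^2\le n$ and real polynomials $\varphi(z)=\prod_{j\le P}(1-a_jz)$, $\vartheta(z)=\prod_{j\le P'}(1-a_j'z)$, where
\[
|a_j|\le1-n^{-2},\qquad |a'_j|\le1-1/\tau_n,\qquad \tau_n\le n^2 .
\]
The penalty is any non-decreasing function of the two degrees with values in $[0,C\log n]$. This covers fixed orders, AIC and BIC. The truth is a fixed causal and invertible ARMA density with coprime polynomials $\varphi_0,\vartheta_0$ of degrees $p_0\le P$, $p_0'\le P'$. We call
\[
\nu=\min(P-p_0,\,P'-p_0')
\]
the number of spare orders. The choice $\tau_n=n^2$ gives the usual ARMA model, restricted only by a numerical margin.

\subsection{Smoothness Classes and Credible Sets}

The complexity of $f$ relative to the spline prior is measured by
\[
b(\theta)=\min_g\{\|f-g\|^2+g^T\Lambda g\},\qquad D(\theta)=m+b(\theta)+\log n,\qquad D_f=\min_{\theta\in\Theta}D(\theta).
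\]
For $0<\beta\le\bar q$ let
\[
\cF_\beta(L)=\{f:\ b(m,\bar q)\le L^2nm^{-2\beta}\text{ for }1\le m\le n\}.
\]
On this class $D_f=O(n^{1/(2\beta+1)})$. For $\beta>1/2$ every ball of $\cW_\beta$ lies in some $\cF_\beta(L)$, without boundary conditions. The minimax rate for $n^{-1}\|\hat f-f\|^2$ with known $\rho_0$ is the familiar $n^{-2\beta/(2\beta+1)}$. It corresponds to a smoothing window of
\[
w_n=n^{2\beta/(2\beta+1)}
\]
observations.

Let $\hat r$ be the radius of the ball around $\hat f$ that has mass $0.95$ under the posterior with $(\hat\theta,\hat\rho)$ plugged in. The inflated credible set is
\[
\hat C(M)=\{g:\ \|g-\hat f\|^2\le M\max(\hat r^2,\log n)\}.
\]
We call $f$ \emph{$A$-polished} if $b(Am,q)\le b(m,q)/2$ for all $m\ge1$ and $q\in Q$. This follows from the polished tail condition of \cite{SVZ}; see Section~\ref{app:DR}. Some such condition is needed already for independent errors.

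\section{Asymptotic Results}\label{sec:res}

Below, $c$, $C$ and the constants implied by $\lesssim$ and $\asymp$ are positive and do not depend on $n$ or $f$. They may depend on fixed quantities such as $\delta$, $Q$, $L$ and the constants of the noise model. ``With high probability'' (w.h.p.) means with probability tending to one, uniformly over the $(f,\rho_0)$ under consideration.

\subsection{Autoregressive and ARMA Errors}

The first theorem compares the filter length $\tau_n$ with the window $w_n$.

\begin{theorem}\label{th:sharp}
Consider model {\rm(AR)} or {\rm(ARMA)} and let $0<\beta\le\bar q$.
\begin{itemize}
\item[(i)] Suppose that $\tau_n/w_n\to0$, or that the model is {\rm(ARMA)} with $\nu=0$. Then for $f\in\cF_\beta(L)$, w.h.p.,
\[
n^{-1}\big(\|\hat f-f\|^2+\hat r^2\big)\lesssim D_f/n\lesssim n^{-2\beta/(2\beta+1)}.
\]
For every $A$ there is an $M$ such that $f\in\hat C(M)$ w.h.p.\ for all $A$-polished $f\in\cF_\beta(L)$.
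\item[(ii)] Suppose that $\tau_n/w_n\to\infty$, and in model {\rm(ARMA)} that $\nu\ge2$. Then there are means $f=f_n\in\cF_\beta(L)$ for which, w.h.p.,
\[
n^{-1}\|\hat f-f\|^2\gtrsim(n/\tau_n+\log n)^{-2\beta}.
\]
This is of larger order than $n^{-2\beta/(2\beta+1)}$.
\end{itemize}
\end{theorem}

In model (AR) the hypothesis of (i) holds for every $\beta\ge1/2$. The mean is then estimated at the minimax rate, with no logarithmic loss and whatever $\alpha$ is. The rate for the covariance is likewise free of $\beta$.

\begin{theorem}\label{th:cov}
In model {\rm(AR)}, let $1/2\le\beta\le\bar q$ and $f\in\cF_\beta(L)$. Then w.h.p.
\[
\frac1n\|\hat\Sigma-\Sigma_0\|_F^2\le\av{(\hat\rho-\rho_0)^2}\lesssim\Big(\frac{\log n}n\Big)^{\frac{2\alpha}{2\alpha+1}},\qquad
\|\hat\Sigma-\Sigma_0\|^2\lesssim\Big(\frac{\log n}n\Big)^{\frac{2\alpha-1}{2\alpha+1}}.
\]
\end{theorem}

Up to the logarithm, the first rate is minimax for a known mean \cite{Bentkus}. The smoothness assumed in \cite{KSRK} is $\beta>1/2$ and $\alpha>1$. On that range Theorems~\ref{th:sharp} and~\ref{th:cov} give the expected rates and coverage for an automatic joint likelihood estimator.

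For ARMA models the transition is more abrupt. Once $\tau_n$ passes the window that belongs to $\beta=\bar q$, the estimator fails at every fixed smooth mean that is not a polynomial.

\begin{theorem}\label{th:collapse}
Consider model {\rm(ARMA)} with $\tau_n/n^{2\bar q/(2\bar q+1)}\to\infty$, for instance $\tau_n=n^2$. Suppose that either
\begin{itemize}
\item[(a)] $\nu\ge\bar q+1$ and $f$ is any fixed function in $\cW_{\bar q}$, or
\item[(b)] $\nu\ge2$ and $f$ is any fixed sinusoid.
\end{itemize}
Then $\int_0^1(\hat f^{(\hat q)})^2\to0$ in probability. Consequently
\[
n^{-1}\|\hat f-f\|^2\ge\min_g\int_0^1(f-g)^2-o_P(1),
\]
where the minimum is over polynomials of degree less than $\bar q$.
\end{theorem}

Take cubic splines, $Q=\{2\}$, and white noise. If ARMA$(3,3)$ errors are among the candidates, the fit flattens to a straight line for every $f\in\cW_2$. For the test function $2\sin(4\pi t)$ of \cite{KSRK}, ARMA$(2,2)$ suffices. Simulations that supply the true orders, as those of {\tt gamm} in \cite{KSRK} do, have $\nu=0$ and are on the good side of Theorem~\ref{th:sharp}.

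\subsection{General Noise Models}

These results follow from two theorems on arbitrary sets $\cR_n$. We use the following conditions, with a fixed constant $C_0$.
\begin{itemize}
\item[(N1)] Each $\rho\in\cR_n$ has a dimension $d(\rho)\in\{1,\dots,d_n\}$, and $0\le\pen(\rho)\le C_0d(\rho)\log n$. For each $d$ there are at most $n^{C_0d}$ spectral densities $\rho'$ such that every $\rho$ of dimension $d$ satisfies $\rho\le\rho'\le e^{1/n}\rho$ for one of them. Further, $H_n:=d_n\log n=o(n)$.
\item[(N2)] Some $\rho_*\in\cR_n$ satisfies $\|\rho_*-\rho_0\|_\infty^2\le C_0H_n/n$.
\end{itemize}
For a matrix $E$ with singular values $s_i$, let $\cH(E)=\sum_i\min(1,s_i^2)$. This roughly counts the directions in which $E$ is not small. The likelihood criterion for a known mean is
\[
\ell^\circ(\rho)=\epsilon^T\Sigma_\rho^{-1}\epsilon+\log\det\Sigma_\rho .
\]
The first lemma says that each degree of freedom of the spline, and each direction in which the covariance is wrong, lowers the likelihood by a fixed amount. Its proof uses the affinity argument of \cite{BC}.

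\begin{lemma}\label{lem:loc}
Under {\rm(N1)}, w.h.p., for all $\theta\in\Theta$ and $\rho\in\cR_n$,
\[
\ell(\theta,\rho)-\ell^\circ(\rho_0)\ge c\{m+\cH(\Sigma_\rho-\Sigma_0)\}-CH_n .
\]
\end{lemma}

The second lemma says that near $\rho_0$ the criterion is almost a function of $\rho$ plus a function of $\theta$. Put
\[
\Psi(\theta,\rho)=\ell(\theta,\rho)-\ell^\circ(\rho),\qquad e(\rho)=\|\rho-\rho_0\|_\infty+1/n,\qquad \xi(\rho)=e(\rho)^2d(\rho)\log n .
\]

\begin{lemma}\label{lem:dec}
Under {\rm(N1)}, w.h.p., for all $\theta\in\Theta$ and all $\rho\in\cR_n$ with $e(\rho)\le\delta/4$,
\begin{itemize}
\item[(a)] $cD(\theta)-C\log n\le\Psi(\theta,\rho_0)\le CD(\theta)$,
\item[(b)] $|\Psi(\theta,\rho)-\Psi(\theta,\rho_0)|\lesssim e(\rho)D(\theta)+\{\xi(\rho)D(\theta)\}^{1/2}+\xi(\rho)+1$,
\item[(c)] $\|\hat f_{\theta,\rho}-f\|^2\lesssim D(\theta)+\xi(\rho)$.
\end{itemize}
\end{lemma}

Define the \emph{stiffness} of the noise model by
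\[
\kappa_n(s)=n\wedge\inf\{\cH(\Sigma_\rho-\Sigma_0):\ \rho\in\cR_n,\ \|\rho-\rho_0\|_\infty>s\}.
\]
Joint estimation succeeds when the stiffness exceeds the complexity of the mean.

\begin{theorem}\label{th:stiff}
Assume {\rm(N1)} and {\rm(N2)}. There are constants $s_0>0$ and $C_1\ge1$ with the following property. If $s\in(0,s_0]$ and $\kappa_n(s)\ge C_1(D_f+H_n)$, then w.h.p.\ $\|\hat\rho-\rho_0\|_\infty\le s$ and
\begin{itemize}
\item[(i)] $\|\hat f-f\|^2+\hat r^2\lesssim D_f+\xi(\hat\rho)$;
\item[(ii)] with $\bar e=\max\{e(\hat\rho),e(\rho_*)\}$ and $\bar d=\max\{d(\hat\rho),d(\rho_*)\}$,
\[
\ell^\circ(\hat\rho)+\pen(\hat\rho)\le\ell^\circ(\rho_*)+\pen(\rho_*)+C\bar e\,(D_f+\bar d\log n)+C;
\]
\item[(iii)] if $f$ is $A$-polished and $\xi(\hat\rho)\le C_2D_f$, then $f\in\hat C(M)$ for a constant $M=M(A,C_2)$.
\end{itemize}
\end{theorem}

For the opposite direction, let $\KL(u,\rho)$ be the Kullback--Leibler divergence of $N(u,\Sigma_0)$ from $N(0,\Sigma_\rho)$, with expectation taken under the former. The cost of describing $f$ as noise is
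\[
N_f=H_n+\inf\{\KL(f,\rho):\ \rho\in\cR_n,\ \rho\ge\delta/2\}.
\]

\begin{theorem}\label{th:soft}
Assume {\rm(N1)} and $N_f=o(n)$. Then w.h.p.\ $\hat m\lesssim N_f$ and
\[
\int_0^1(\hat f^{(\hat q)})^2\lesssim N_f^{2\hat q+1}/n .
\]
\end{theorem}

In models (AR) and (ARMA) the stiffness is at least of order $n/\tau_n$. Given enough spare orders, any sinusoid can be described as noise at a cost of that same order, up to the term $H_n$. This is why the boundary in Theorem~\ref{th:sharp} is sharp.

\section{Conclusions}\label{sec:con}

Joint marginal likelihood separates a nonparametric mean from nonparametric noise, provided that the noise model cannot resolve a frequency band as narrow as the one occupied by the mean. It is not enough that the model contains the truth. Order selection by AIC or BIC gives no protection, since the gain from absorbing the trend is polynomial in $n$.

The theory suggests two safe choices. One is an autoregression selected by BIC. The other is an ARMA model whose moving average roots are kept away from the unit circle; a distance of $n^{-1/3}$ gives the minimax rate for all $1/4<\beta\le\bar q$. The autoregressive roots need no comparable restriction.

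Our results are asymptotic and concern the global optimiser \eqref{eq:est}. They do not cover the iteration with post-smoothing used in \cite{KSRK}, and a numerical search may stop at a local optimum that behaves differently. We do not claim that the operator norm rate in Theorem~\ref{th:cov} is optimal. The case of exactly one spare order with long filters remains open.

\appendix
\section{Auxiliary Results and Proofs}

\subsection{Demmler-Reinsch Basis}\label{app:DR}

The null space of $K_q$ consists of the polynomials of degree less than $q$. Let the $n\times(n-q)$ matrix $\Phi$ contain the remaining orthonormal eigenvectors. Their ordered eigenvalues satisfy $n\eta_k\asymp k^{2q}$, uniformly in $1\le k\le n-q$ \cite{Speckman,Utreras}. Hence $\Gamma=(\Phi^T\Lambda\Phi)^{-1}$ is diagonal with entries $\gamma_k\asymp(m/k)^{2q}$. For any sequence of this order and $1\le m\le2n$,
\begin{equation}\label{eq:sums}
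\sum_k\min(1,\gamma_k)\asymp\sum_k\log(1+\gamma_k)\asymp\sum_k\Big\{\log(1+\gamma_k)-\frac{\gamma_k}{1+\gamma_k}\Big\}\asymp m .
\end{equation}

To see that Sobolev balls with $\beta>1/2$ lie in $\cF_\beta(L)$, extend $f$ to the real line and let $g$ be its part with frequencies below $m$. Then $\int(g^{(\bar q)})^2\lesssim m^{2\bar q-2\beta}$. The sampling inequality $n^{-1}\|u\|^2\lesssim\|u\|_{L_2}^2+n^{-2\beta}\|u\|_{\cW_\beta}^2$ gives $\|f-g\|^2\lesssim nm^{-2\beta}$.

For the polished tail condition, put $\mu=\Phi^Tf$ and $S(u)=\sum_{k\ge u}\mu_k^2$. Then
\[
b(m,q)=\sum_k\frac{\mu_k^2}{1+\gamma_k}\asymp\bar b(m):=\int_0^1S(vm)\,d(v^{2q}).
\]
The condition of \cite{SVZ} amounts to $S(Au)\le S(u)/2$ for all $u\ge1$ and some $A\ge2$. It implies $S(A^{2j}u)\le2^{-j}S(u)$ for $u\ge A^{-j}$. The range $vm<A^{-j}$ contributes at most $S(1)(A^jm)^{-2q}\le2^{-j}\bar b(m)$ to $\bar b(A^{2j}m)$. Thus $\bar b(A^{2j}m)\le2^{1-j}\bar b(m)$. If the condition holds for each $q\in Q$, then $f$ is $A^{2j}$-polished for a constant $j$.

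\subsection{Matrix Identities and Inequalities}

Put $y=\Phi^TY$ and $G=\Phi^T\Sigma\Phi+\Gamma$. The Woodbury identity gives
\begin{equation}\label{eq:wood}
W=\Phi G^{-1}\Phi^T,\qquad \ell=y^TG^{-1}y+\log\det G,\qquad \Phi^T\hat f_{\theta,\rho}=\Gamma G^{-1}y .
\end{equation}
By the matrix determinant lemma,
\[
J:=\log\det G-\log\det\Sigma=\log\det(\Omega+\Lambda)-\log|\Lambda|_+ .
\]
Substituting $Y=f+\epsilon$ yields
\begin{equation}\label{eq:psi}
\Psi=f^TWf+2f^TW\epsilon-\epsilon^T\Omega V\Omega\epsilon+J,\qquad \hat f_{\theta,\rho}-f=V\Omega\epsilon-\Sigma Wf .
\end{equation}
If $\rho\ge\delta/2$, then $J\le Cm$ by \eqref{eq:sums}. If also $\rho\le2/\delta$, then $V\asymp(I+\Lambda)^{-1}$ in the semi-definite order $\preceq$, and
\begin{equation}\label{eq:basic}
\tr V\asymp m,\qquad\|Wf\|^2\lesssim f^TWf\asymp b(\theta).
\end{equation}
The matrix $G_0=\Phi^T\Sigma_0\Phi$ has its spectrum in $[\delta,1/\delta]$, and so does its $q\times q$ Schur complement in $\Sigma_0$. Hence
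\begin{equation}\label{eq:schur}
\log\det G_0=\log\det\Sigma_0+O(1),\qquad \epsilon^T\Sigma_0^{-1}\epsilon-\epsilon^T\Phi G_0^{-1}\Phi^T\epsilon\sim\chi^2_q .
\end{equation}

By the Eckart--Young theorem, $\cH(E)=\min_B\{\rank B+\|E-B\|_F^2\}$. It follows that
\[
\cH(E+E')\le2\cH(E)+2\cH(E'),\qquad \cH(BEB^T)\le\max(1,\|B\|^4)\,\cH(E).
\]
Let $B_0,B_1$ be positive definite, with the spectrum of $B_0$ in $[\delta/2,2/\delta]$, and let $u_i$ be the eigenvalues of $B_0^{-1}B_1$. Conjugating with $B_0^{\pm1/2}$ gives
\begin{equation}\label{eq:H}
\cH(B_1-B_0)\asymp\sum_i\min(1,\log^2u_i)\asymp\cH(B_1^{-1}-B_0^{-1}).
\end{equation}

Finally, fix a vector $u$ and a density $\rho\ge\delta/2$. Then w.h.p.
\begin{equation}\label{eq:cheb}
(u+\epsilon)^T\Omega(u+\epsilon)+\log\det\Sigma-\ell^\circ(\rho_0)\le3\KL(u,\rho)+\log n .
\end{equation}
Indeed, let $v_i\le2/\delta^2$ be the eigenvalues of $\Omega\Sigma_0$. The left side has mean $2\KL(u,\rho)=u^T\Omega u+\sum(v_i-1-\log v_i)$ and variance $4u^T\Omega\Sigma_0\Omega u+2\sum(v_i-1)^2\lesssim\KL(u,\rho)$. Chebyshev's inequality gives \eqref{eq:cheb}.

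\subsection{Toeplitz Matrices and Their Spectral Densities}

For a finitely supported sequence $F$ on $\mathbb Z$, write $\tilde F(x)=\sum_jF_je^{\mathrm ijx}$.

\begin{lemma}\label{lem:toep}
\begin{itemize}
\item[(i)] Let $\rho$ be an ARMA density with both orders at most $p$ and no roots on the unit circle. Then $T(1/\rho)-T(\rho)^{-1}$ is positive semi-definite of rank at most $2p$, and
\[
0\le\log\det T(\rho)-n\av{\log\rho}\le p\log(\max\rho/\min\rho).
\]
For an autoregression, the difference $T(1/\rho)-T(\rho)^{-1}$ involves only the first $p$ and the last $p$ coordinates.
\item[(ii)] If $\rho$ is positive and continuous and $F$ extends the vector $f$, then $f^TT(\rho)^{-1}f\le\av{|\tilde F|^2/\rho}$.
\item[(iii)] If $\|g'\|_\infty\le\tau\|g\|_\infty$ with $1\le\tau\le cn$, then $\cH\{T(g)\}\gtrsim\min(1,\|g\|_\infty^2)\,n/\tau$.
\end{itemize}
\end{lemma}

\noindent{\it Proof.}
(i) Write $\rho=|a|^2$ with $a$ rational and free of zeros and poles in the closed unit disc. Let $X$ be the lower triangular Toeplitz matrix of the Taylor coefficients of $a$, so that $X^{-1}$ is that of $1/a$. Both $T(\rho)-XX^T$ and $T(1/\rho)-(XX^T)^{-1}$ are Gram matrices of Hankel matrices of rational functions of degree at most $p$. By Kronecker's theorem they have rank at most $p$, which proves the first claim.

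The matrix $X^{-1}T(\rho)X^{-T}\succeq I$ has at most $p$ eigenvalues different from one, and none exceeds $\max\rho/\min\rho$. Since $\log\det XX^T=n\av{\log\rho}$, the second claim follows. For an autoregression, $X^{-1}$ has bandwidth $p$ and its rows beyond the $p$th produce the innovations. So $X^{-1}T(\rho)X^{-T}-I$ is supported on the first $p$ coordinates, and hence so is $(XX^T)^{-1}-T(\rho)^{-1}$. The matrix $T(1/\rho)-(XX^T)^{-1}$ is supported on the last $p$.

(ii) We have $f^TT(\rho)^{-1}f=\max_v\{2v^Tf-v^TT(\rho)v\}$. By Parseval's identity, the expression in braces is at most $\av{2|\tilde v||\tilde F|-\rho|\tilde v|^2}\le\av{|\tilde F|^2/\rho}$.

(iii) Put $s=\|g\|_\infty$ and let $g_n$ be the $n$th Fej\'er mean of $g$. From $|g(x+u)-g(x)|\le s(2\tau|u|)^{1/2}$ we get $\|g_n-g\|_\infty\le Cs(\tau/n)^{1/2}\le s/4$. Since $|g|\ge s/2$ on an interval of length $1/\tau$,
\[
\|T(g)\|_F^2\ge n\av{g_n^2}\gtrsim ns^2/\tau .
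\]
All eigenvalues of $T(g)$ lie in $[-s,s]$, so $\cH\{T(g)\}\ge\min(1,s^{-2})\|T(g)\|_F^2$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:loc}}

Call $(\theta',\rho')$ a grid point if $\rho'$ is one of the functions in (N1) and $\theta'=(m',q)$ satisfies $1\le m'\le2n$ and $2qn\log m'\in\mathbb Z$. There are $O(n\log n)$ such $\theta'$, and at most $e^{CH_n}$ grid points. For each $(\theta,\rho)$ there is a grid point with
\begin{equation}\label{eq:grid}
\Sigma\preceq\Sigma'\preceq e^{1/n}\Sigma,\qquad G\preceq G'\preceq e^{1/n}G .
\end{equation}

Fix a grid point. Let $p_1$ and $p_2$ be the densities of $N(0,G')$ and of the true law $N(\Phi^Tf,G_0)$ of $y$. With $u_i$ the eigenvalues of $G_0^{-1}G'$,
\[
\mathbb E\,\{p_1(y)/p_2(y)\}^{1/2}\le\prod_i\Big(\frac{2\sqrt{u_i}}{1+u_i}\Big)^{1/2}\le\exp\Big\{-c\sum_i\min(1,\log^2u_i)\Big\},
\]
because a difference in means only reduces the affinity. Markov's inequality, a union bound and \eqref{eq:schur} show that w.h.p., at all grid points,
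\[
\ell(\theta',\rho')-\ell^\circ(\rho_0)\ge4c\sum_i\min(1,\log^2u_i)-CH_n .
\]
Under \eqref{eq:grid} we have $\ell(\theta,\rho)\ge\ell(\theta',\rho')-1$, and replacing $G'$ by $G$ changes the sum by at most $2$. By \eqref{eq:H}, therefore, $\ell(\theta,\rho)-\ell^\circ(\rho_0)\ge c\,\cH(G-G_0)-CH_n$ everywhere.

Since $G-G_0\succeq\Gamma-\delta^{-1}I$, at least $cm-1$ eigenvalues of $G-G_0$ exceed one. Thus $m\lesssim\cH(G-G_0)+1$. Moreover $\cH(\Gamma)\lesssim m$ by \eqref{eq:sums}, and $\Sigma-\Sigma_0$ differs from $\Phi(G-G_0-\Gamma)\Phi^T$ by a matrix of rank at most $2q$. Hence also $\cH(\Sigma-\Sigma_0)\lesssim\cH(G-G_0)+1$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:dec}}

Work on the event $\|\epsilon\|^2\le Cn$, where $Y^TWY\lesssim b(\theta)+n$. Passing to a grid point as in \eqref{eq:grid} changes $\ell$, $\ell^\circ$ and $\epsilon^T\Omega V\Omega\epsilon=\epsilon^T(\Omega-W)\epsilon$ by $O\{1+b(\theta)/n\}$. It changes $D(\theta)$ and $e(\rho)$ by bounded factors. The same holds at $\rho_0$, where only $\theta$ is moved. So it suffices to treat grid points.

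For standard normal $Z$, a fixed matrix $B$ and $x\ge1$, Gaussian concentration gives
\begin{equation}\label{eq:conc}
\mathbb P\big(\,\big|\,\|BZ\|-\|B\|_F\big|>C\|B\|\sqrt x\,\big)\le2e^{-x}.
\end{equation}
Let $\Omega_0,V_0,W_0,J_0$ refer to $(\theta,\rho_0)$, and abbreviate $D=D(\theta)$, $e=e(\rho)$, $\xi=\xi(\rho)$.

(a) Let $\gamma_k'\asymp(m/k)^{2q}$ be the eigenvalues of $G_0^{-1}\Gamma$. By \eqref{eq:wood} and \eqref{eq:schur},
\[
\tr(V_0\Omega_0)=q+\sum_k\frac{\gamma'_k}{1+\gamma_k'},\qquad J_0=\sum_k\log(1+\gamma_k')+O(1).
\]
So by \eqref{eq:sums}, \eqref{eq:psi} and \eqref{eq:basic}, $\mathbb E\Psi(\theta,\rho_0)$ is of exact order $m+b(\theta)$, up to an additive $O(1)$. Apply \eqref{eq:conc} with $x=3\log n$ to $f^TW_0\epsilon$ and to $V_0^{1/2}\Omega_0\epsilon$. W.h.p., for all grid values of $\theta$,
\[
|\Psi(\theta,\rho_0)-\mathbb E\Psi(\theta,\rho_0)|\lesssim(D\log n)^{1/2},\qquad\|V_0^{1/2}\Omega_0\epsilon\|^2\lesssim D .
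\]
This proves (a).

(b) We compare the four terms of \eqref{eq:psi}. From \eqref{eq:wood}, $W-W_0=-W(\Sigma-\Sigma_0)W_0$. With \eqref{eq:basic} this gives
\[
|f^T(W-W_0)f|\lesssim eD,\qquad\|(W-W_0)f\|^2\lesssim e^2D .
\]
Also $\|\Omega-\Omega_0\|\lesssim e$. Differentiating $\log\det(\Omega+\Lambda)$ along the segment from $\Omega_0$ to $\Omega$ gives $|J-J_0|\lesssim em$. Now apply \eqref{eq:conc} with $x=(C_0+3)d(\rho)\log n$. W.h.p., at all grid points,
\[
|f^T(W-W_0)\epsilon|\lesssim(\xi D)^{1/2},\qquad\|V_0^{1/2}(\Omega-\Omega_0)\epsilon\|^2\lesssim e^2m+\xi .
\]
Since $(1-e/\delta)V_0\preceq V\preceq(1+e/\delta)V_0$, the Cauchy--Schwarz inequality yields
\[
|\epsilon^T\Omega V\Omega\epsilon-\epsilon^T\Omega_0V_0\Omega_0\epsilon|\lesssim eD+(\xi D)^{1/2}+\xi .
\]
Adding the four bounds proves (b).

(c) By \eqref{eq:psi} and \eqref{eq:basic}, $\|\hat f_{\theta,\rho}-f\|^2\lesssim b(\theta)+\epsilon^T\Omega V\Omega\epsilon\lesssim D+\xi$. \hfill$\square$

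\subsection{Proofs of Theorems~\ref{th:stiff} and~\ref{th:soft}}

\noindent{\it Proof of Theorem~\ref{th:stiff}.}
Let $\theta_f$ attain $D_f$. By (N2), $\KL(0,\rho_*)\lesssim H_n$. So \eqref{eq:cheb} and Lemma~\ref{lem:dec} give
\[
\ell(\theta_f,\rho_*)+\pen(\rho_*)\le\ell^\circ(\rho_0)+C(D_f+H_n).
\]
By Lemma~\ref{lem:loc}, $\cH(\hat\Sigma-\Sigma_0)<C_1(D_f+H_n)\le\kappa_n(s)$ for a suitable $C_1$. Hence $\|\hat\rho-\rho_0\|_\infty\le s$.

For $s_0$ small enough, parts (a) and (b) of Lemma~\ref{lem:dec} give, for all $\theta$,
\[
cD(\theta)-C\{\xi(\hat\rho)+\log n\}\le\Psi(\theta,\hat\rho)\le C\{D(\theta)+\xi(\hat\rho)\}.
\]
Since $\hat\theta$ minimises $\Psi(\cdot,\hat\rho)$ and $D_f\ge\log n$,
\begin{equation}\label{eq:Dhat}
D(\hat\theta)\lesssim D_f+\xi(\hat\rho).
\end{equation}
The posterior covariance has trace $O(\hat m)$, and at least $\lfloor\hat m\rfloor$ of its eigenvalues exceed a constant. Therefore $\hat r^2\asymp\hat m$. Part (i) now follows from Lemma~\ref{lem:dec}(c).

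For (ii), compare the criterion at $(\hat\theta,\hat\rho)$ and $(\hat\theta,\rho_*)$. By Lemma~\ref{lem:dec}(b), the two values of $\Psi$ differ by at most $C\bar e\{D(\hat\theta)+\bar d\log n\}+C$. Insert \eqref{eq:Dhat}.

For (iii), \eqref{eq:Dhat} provides a constant $j$ with $2^{-j}b(\hat\theta)\le D_f/2$. If $A^j\hat m\le n$, then
\[
D_f\le D(A^j\hat m,\hat q)\le A^j\hat m+D_f/2+\log n .
\]
Otherwise $D_f\le\kappa_n(s)\le n<A^j\hat m$. In both cases $D_f\lesssim\hat r^2+\log n$, and (i) gives the claim. \hfill$\square$

\medskip\noindent{\it Proof of Theorem~\ref{th:soft}.}
Take $m=1$ and a density $\rho\ge\delta/2$ that comes within $1$ of the infimum in $N_f$. Then $W\preceq\Omega$ and $J\le C$. So \eqref{eq:cheb} with $u=f$ bounds the minimum in \eqref{eq:est} by $\ell^\circ(\rho_0)+CN_f$. Lemma~\ref{lem:loc} gives
\[
\hat m+\cH(\hat\Sigma-\Sigma_0)\lesssim N_f .
\]
In particular $\hat m<n$, so the right derivative of $\ell$ in $m$ is non-negative at the minimiser. By \eqref{eq:wood}, with all matrices evaluated there, this says that
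\begin{equation}\label{eq:score}
n\hat m^{-2\hat q}\int_0^1(\hat f^{(\hat q)})^2=y^TG^{-1}\Gamma G^{-1}y\le\tr(G^{-1}\Gamma).
\end{equation}

At most $CN_f$ eigenvalues of $\hat\Sigma-\Sigma_0$ lie below $-\delta/2$. Hence $\hat\Sigma+B\succeq(\delta/2)I$ for some $B\succeq0$ of rank $O(N_f)$. The matrices $\Gamma^{1/2}G^{-1}\Gamma^{1/2}$ and $\Gamma^{1/2}(G+\Phi^TB\Phi)^{-1}\Gamma^{1/2}$ lie between $0$ and $I$, and their difference has rank at most $\rank B$. Therefore
\[
\tr(G^{-1}\Gamma)\le\rank B+\sum_k\frac{\gamma_k}{\gamma_k+\delta/2}\lesssim N_f ,
\]
and \eqref{eq:score} gives the claim. \hfill$\square$

\subsection{Proofs of Theorem~\ref{th:sharp}(i) and Theorem~\ref{th:cov}}

\noindent{\it Conditions (N1) and (N2).}
In (AR) put $d(\rho)=p+1$. The coefficients of $1/\rho$ are bounded by $2n^5$, and rounding them to multiples of $n^{-8}$ changes $\log\rho$ by $O(n^{-2})$. Multiplying the rounded density by $e^{1/(2n)}$ gives (N1). Here $H_n\asymp\tau_n\log n$, which is $o(n/\tau_n)$ and $o\{(n\log n)^{1/2}\}$. Let
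\[
p_*=\big\lfloor\tfrac13(n/\log n)^{1/(2\alpha+1)}\big\rfloor\le\tau_n/3 .
\]
Jackson's theorem, applied to $1/\rho_0$, yields an AR$(p_*)$ density $\rho_*$ with
\begin{equation}\label{eq:jack}
e(\rho_*)^2\lesssim p_*^{-2\alpha}\asymp p_*\log n/n .
\end{equation}
This gives (N2).

In (ARMA) put $d\equiv1$ and $\rho_*=\rho_0$, so that $H_n=\log n$. The function $\log\rho$ is $2n^2$-Lipschitz in each of $\sigma^2$, $a_j$ and $a_j'$. A net of mesh $n^{-4}$ therefore gives (N1).

\medskip\noindent{\it Stiffness when $\tau_n/w_n\to0$.}
For $\rho\in\cR_n$ put $g=1/\rho-1/\rho_*$. We claim that $\|g'\|_\infty\lesssim\tau_n\|g\|_\infty$. In (AR) this is Bernstein's inequality.

In (ARMA), $g$ is a rational function of $z=e^{\mathrm ix}$, invariant under $z\mapsto1/z$. It has a bounded number of poles in the unit disc, all of modulus at most $1-1/\tau_n$. Multiply $g$ by the Blaschke product with these zeros and apply the maximum principle. Each Blaschke factor has modulus at least $1/3$ for $1-1/(2\tau_n)\le|z|\le1$. So $|g|\lesssim\|g\|_\infty$ on this annulus and on its mirror image, and Cauchy's estimate proves the claim.

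By Lemma~\ref{lem:toep}(i), $T(g)$ differs from $\Sigma_\rho^{-1}-\Sigma_{\rho_*}^{-1}$ by a matrix of rank $O(d_n)$. Lemma~\ref{lem:toep}(iii), \eqref{eq:H} and (N2) now give
\[
\min(1,\|g\|_\infty^2)\,n/\tau_n\lesssim\cH(\Sigma_\rho-\Sigma_0)+H_n .
\]
For fixed $s\le1$ and large $n$, $\|\rho-\rho_0\|_\infty>s$ implies $\|g\|_\infty\gtrsim s$. Thus
\[
\kappa_n(s)\ge cs^2n/\tau_n-CH_n .
\]
Since $D_f+H_n=o(n/\tau_n)$, Theorem~\ref{th:stiff} applies for every fixed small $s$.

\medskip\noindent{\it Stiffness when $\nu=0$.}
Suppose that $\rho=\rho_n\in\cR_n$ satisfies $\cH(\Sigma_\rho-\Sigma_0)=o(n)$ along a subsequence. Let $B$ be the $(n-P-p_0)\times n$ matrix of the filter $\varphi\varphi_0$; its norm is bounded. Then $B(\Sigma_\rho-\Sigma_0)B^T$ is the Toeplitz matrix of
\[
g=\sigma^2|\vartheta\varphi_0|^2-\sigma_0^2|\vartheta_0\varphi|^2,
\]
a trigonometric polynomial of bounded degree. Lemma~\ref{lem:toep}(iii) gives $\|g\|_\infty\to0$.

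The coefficients of $\varphi$ and $\vartheta$ are bounded. So is $\sigma^2$, because $\av{|\vartheta\varphi_0|^2}\ge1$. At any limit point $g=0$, and the polynomials $\vartheta\varphi_0$ and $\vartheta_0\varphi$ equal one at the origin and have no zeros in the open disc. Uniqueness of the spectral factorisation gives $\sigma=\sigma_0$ and $\vartheta\varphi_0=\vartheta_0\varphi$. As $\varphi_0$ and $\vartheta_0$ are coprime and $\nu=0$, we get $\varphi=\varphi_0$ and $\vartheta=\vartheta_0$. Hence $\|\rho_n-\rho_0\|_\infty\to0$. This shows that $\liminf\kappa_n(s)/n>0$ for every $s>0$, and Theorem~\ref{th:stiff} applies again.

\medskip\noindent{\it The remainder $\xi(\hat\rho)$.}
Theorem~\ref{th:sharp}(i) follows from Theorem~\ref{th:stiff} once $\xi(\hat\rho)\lesssim D_f$ w.h.p. This is immediate if $D_f\ge H_n$, which covers (ARMA). It remains to treat (AR) with $D_f\le C\max(H_n,\sqrt n)$, so that $D_f^2=o(n\log n)$. This case includes the setting of Theorem~\ref{th:cov}.

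Let $c_l$ be the true auto-covariances and $\zeta_l=\sum_{i\le n-|l|}\epsilon_i\epsilon_{i+|l|}-nc_l$. For $|l|\le\tau_n$ we have $\mathbb E\zeta_l^2\lesssim n$. Moments of quadratic Gaussian polynomials are equivalent, so $\mathbb E\zeta_l^8\lesssim n^4$. Minkowski's inequality then gives $\mathbb E(\sum_{|l|\le p}\zeta_l^2)^4\lesssim(np)^4$. Apply Markov's inequality at dyadic values of $p$ for the first bound below, and \eqref{eq:conc} for the second. W.h.p., for all $1\le p\le\tau_n$,
\begin{equation}\label{eq:acf}
\sum_{|l|\le p}\zeta_l^2\le np\sqrt{\log n},\qquad\sum_{i\le p}(\epsilon_i^2+\epsilon_{n+1-i}^2)\lesssim p+\log n .
\end{equation}

Let $\hat p$ be the order of $\hat\rho$ and $\bar p=\max(\hat p,p_*)\ge\log n$. Put $g=1/\hat\rho-1/\rho_*$, with Fourier coefficients $g_l$. By Lemma~\ref{lem:toep}(i) and \eqref{eq:acf},
\begin{align*}
\ell^\circ(\hat\rho)-\ell^\circ(\rho_*)&=\epsilon^TT(g)\epsilon-n\av{\log(1+\rho_*g)}+O(\bar p)\\
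&=n\av{\rho_*g-\log(1+\rho_*g)}+n\av{(\rho_0-\rho_*)g}+\sum_{|l|\le\bar p}g_l\zeta_l+O(\bar p)\\
&\ge cn\av{g^2}-Cp_*\log n-C\bar p\sqrt{\log n}.
\end{align*}
The last step uses the boundedness of $1+\rho_*g=\rho_*/\hat\rho$, the Cauchy--Schwarz inequality, \eqref{eq:jack} and \eqref{eq:acf}.

We insert this into Theorem~\ref{th:stiff}(ii). Choose $s$ so small that $C\bar e\bar d\log n\le\frac14\bar p\log n$. Since $\|g\|_\infty^2\le(2\bar p+1)\av{g^2}$, we have $\bar e^2\lesssim\bar p\av{g^2}+p_*\log n/n$. With $D_f^2=o(n\log n)$ this gives
\[
C\bar eD_f\le\tfrac c2n\av{g^2}+o(\bar p\log n).
\]
For large $n$, therefore,
\[
\tfrac c2n\av{g^2}+\hat p\log n\le Cp_*\log n+\tfrac12\bar p\log n .
\]
It follows that
\[
\hat p\lesssim p_*,\qquad\av{g^2}\lesssim p_*\log n/n,\qquad e(\hat\rho)^2\lesssim p_*^2\log n/n .
\]
Together with \eqref{eq:jack}, this is Theorem~\ref{th:cov}. Finally, $\alpha\ge1$ gives $\xi(\hat\rho)\lesssim p_*^3(\log n)^2/n\lesssim\log n\le D_f$. \hfill$\square$

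\subsection{Proofs of Theorem~\ref{th:sharp}(ii) and Theorem~\ref{th:collapse}}

We bound $N_f$ by adding peaks to $\rho_*$. Let $\psi\ge1$ be such that $\rho=\rho_*\psi\in\cR_n$, and let $F$ extend $f$. Since $\Sigma_\rho^{-1}\preceq\Sigma_{\rho_*}^{-1}$,
\[
2\KL(f,\rho)\le f^T\Sigma_\rho^{-1}f+\log\det\Sigma_\rho-\log\det\Sigma_{\rho_*}+2\KL(0,\rho_*).
\]
In both models $\max\rho/\min\rho$ is at most a power of $n$. So Lemma~\ref{lem:toep}(i) and (ii) give
\begin{equation}\label{eq:peak}
N_f\lesssim\av{|\tilde F|^2/\psi}+n\av{\log\psi}+H_n .
\end{equation}

For $0<v\le u\le1/2$ define the ARMA$(1,1)$ density
\[
\chi_{u,v}(x)=\frac{1-v}{1-u}\,\frac{|1-(1-u)e^{\mathrm ix}|^2}{|1-(1-v)e^{\mathrm ix}|^2}
=\frac{u^2/(1-u)+4\sin^2(x/2)}{v^2/(1-v)+4\sin^2(x/2)}\ge1 .
\]
It satisfies
\begin{equation}\label{eq:chi}
\av{\log\chi_{u,v}}=\log\frac{1-v}{1-u}\le2u,\qquad\frac1{\chi_{u,v}(x)}\le\frac{2v^2+4\sin^2(x/2)}{u^2}.
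\end{equation}

\noindent{\it The cost of a sinusoid.}
In (ARMA) let $\chi=\chi_{u,v}$ with $u=\max(1/\tau_n,1/n)$ and $v=n^{-2}$. In (AR) put $p=\lfloor\tau_n/3\rfloor$ and
\[
1/\chi=1-(1-n^{-2})E_p,\qquad E_p(x)=\Big\{\frac{\sin(px/2)}{p\sin(x/2)}\Big\}^2 .
\]
Here $E_p$ is a cosine polynomial of degree $p-1$. On $[-\pi,\pi]$ it satisfies $1-E_p(x)\asymp\min(1,p^2x^2)$ and $E_p(x)\le\pi^2/(px)^2$, whence $\av{\log\chi}\lesssim1/p$. In both models, then,
\[
\chi\ge1,\qquad n\av{\log\chi}\lesssim n/\tau_n+1,\qquad1/\chi(x)\lesssim n^{-2}+n^2\sin^2(x/2).
\]

Let $f(t)=a\cos(kt+\phi)$ with $|a|\le L$, and put $\omega=k/(n-1)$. Take $\psi(x)=\chi(x-\omega)\chi(x+\omega)$. For large $n$ we have $\rho_*\psi\in\cR_n$; in (ARMA) this uses $\nu\ge2$. Let the sequence $U$ equal one on $\{1,\dots,n\}$ and fall linearly to zero over $n^2$ steps on either side. Put $F_j=U_jf(t_j)$ for $j\in\mathbb Z$. Then $|\tilde F(x)|\le L\{|\tilde U(x-\omega)|+|\tilde U(x+\omega)|\}$. With $\Delta$ the difference operator,
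\[
\av{|\tilde F|^2/\psi}\lesssim\av{|\tilde U|^2/\chi}\lesssim n^{-2}\|U\|^2+n^2\|\Delta U\|^2\lesssim1 .
\]
By \eqref{eq:peak}, uniformly in the frequency $k$,
\begin{equation}\label{eq:line}
N_f\lesssim k_n:=n/\tau_n+\log n .
\end{equation}

\medskip\noindent{\it Proof of Theorem~\ref{th:sharp}(ii).}
Here $k=k_n\to\infty$ and $k=o(n^{1/(2\beta+1)})$. Let $f(t)=Lk^{-\beta}\cos(kt)$. Taking $g=0$ or $g=f$ in the definition of $b$ shows that
\[
b(m,\bar q)\le L^2nk^{-2\beta}\min\{1,(k/m)^{2\bar q}\}\le L^2nm^{-2\beta},
\]
so $f\in\cF_\beta(L)$. By \eqref{eq:line} and Theorem~\ref{th:soft}, w.h.p.\ $\int(\hat f^{(\hat q)})^2\lesssim k^{2\hat q+1}/n$.

Let $\Delta_h$ be the difference operator at lag $h=\lfloor(n-1)/k\rfloor$. The integral form of a $\hat q$th difference and the Cauchy--Schwarz inequality give
\[
\|\Delta_h^{\hat q}\hat f\|^2\lesssim nk^{-2\hat q}\int_0^1(\hat f^{(\hat q)})^2\lesssim k=o(nk^{-2\beta}).
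\]
The vector $\Delta_h^{\hat q}f$ is a sinusoid of length $n-\hat qh\sim n$ and amplitude $Lk^{-\beta}\{2\sin(\omega h/2)\}^{\hat q}$, where $\omega h\to1$. Its squared norm is therefore of exact order $nk^{-2\beta}$. As $\|\Delta_h^{\hat q}\|\le2^{\bar q}$, we conclude that $\|\hat f-f\|^2\gtrsim nk^{-2\beta}$. \hfill$\square$

\medskip\noindent{\it Proof of Theorem~\ref{th:collapse}.}
By Theorem~\ref{th:soft}, the first assertion follows from $N_f=o(n^{1/(2\bar q+1)})$. In case (b) this is \eqref{eq:line}.

In case (a), fix $\varepsilon>0$ and put $k=(n\varepsilon^2)^{1/(2\bar q+1)}$. Take $\psi=\chi_{u,v}^{\bar q+1}$ with $u=k/n$ and $v=1/n$. For large $n$ we have $u\ge1/\tau_n$, so $\rho_0\psi\in\cR_n$ because $\nu\ge\bar q+1$. By \eqref{eq:chi}, $n\av{\log\psi}\lesssim k$ and
\[
1/\psi(x)\lesssim k^{-2j}\{1+n^{2j}\sin^{2j}(x/2)\},\qquad1\le j\le\bar q+1 .
\]
Let $g\in\cW_j(\mathbb R)$ have compact support, and let $F_g=\{g(t_i)\}_{i\in\mathbb Z}$. Then
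\[
\av{|\tilde F_g|^2/\psi}\lesssim k^{-2j}\big(\|F_g\|^2+n^{2j}\|\Delta^jF_g\|^2\big)\lesssim nk^{-2j}\|g\|_{\cW_j}^2 .
\]
Extend $f$ to a compactly supported element of $\cW_{\bar q}(\mathbb R)$. Split it as $g_1+g_2$, with $g_1$ smooth and compactly supported and $\|g_2\|_{\cW_{\bar q}}\le\varepsilon$. Use the last display with $j=\bar q+1$ for $g_1$ and $j=\bar q$ for $g_2$. Then \eqref{eq:peak} gives
\[
N_f\lesssim nk^{-2\bar q-2}\|g_1\|^2_{\cW_{\bar q+1}}+n\varepsilon^2k^{-2\bar q}+k+\log n=2k\{1+o(1)\},
\]
with an implied constant free of $\varepsilon$. As $\varepsilon$ was arbitrary, $N_f=o(n^{1/(2\bar q+1)})$.

Finally, by Taylor's formula $\hat f$ is uniformly within $\{\int(\hat f^{(\hat q)})^2\}^{1/2}=o_P(1)$ of a polynomial of degree less than $\bar q$. Since $f$ is continuous, $\min_gn^{-1}\|f-g\|^2$ over such polynomials converges to $\min_g\int(f-g)^2$. This proves the second assertion. \hfill$\square$

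\end{document}
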